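# The Sampling Cost of Monotone Tracking in Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-triggered optimizer follows the minimizer of a time-varying strongly convex function along a piecewise-affine path. We ask how rarely its velocity can be updated if the gradient norm is never allowed to increase. The answer depends on the dimension $n$. For smooth nondegenerate objectives, nonincreasing step sizes $\tau_k$ eventually support monotone convergence if and only if $\sum_k\tau_k^q<\infty$, where $q=\min\{n+1,4\}$. Near the optimal trajectory, the least number of updates on a horizon $T$ grows like $T^2$ on the line, $T^{3/2}$ in the plane, and $T^{4/3}$ in every higher dimension. We find the leading constant for $n\ne2$. The lower bounds hold for each individual objective, even if it is known in advance. They are attained by a self-triggered strategy that zigzags along the level sets of the gradient norm.

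**Keywords:** Time-varying optimization, self-triggered control, Lyapunov functions, sampling complexity.

## I. Introduction

This paper concerns the tracking of
$$x^\star(t)=\arg\min_{x\in\mathbb R^n}f(x,t),\qquad t\ge0,\tag{1}$$
by a continuous state $x(t)$ whose velocity changes only at isolated sampling times. Progress is measured by
$$V(t)=\tfrac12|\nabla_xf(x(t),t)|^2.\tag{2}$$
In the simplest case, $f=\frac12|x-y(t)|^2$, a vehicle moving along straight legs pursues a target $y(t)$.

The optimization literature mostly fixes a sampling period $h$ and bounds the asymptotic error. Prediction-correction methods achieve $O(h^2)$ or $O(h^4)$ [2], and extrapolation achieves every order [3]. Lower bounds are known for classes of first-order methods [4], [5]. These results concern the iterates and do not ask the error to decrease between them.

In triggered control, decrease of a Lyapunov function between samples is a standard design principle. For stabilizing an equilibrium, it can be compatible with a positive dwell time [6]. Small disturbances can destroy the dwell time of relative triggering rules [7], and the tracking scheme of [8] obtains a dwell time together with ultimate boundedness of the error.

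Fazlyab, Nowzari, Pappas, Ribeiro and Preciado [1] applied this principle to (1), and theirs is the closest earlier work. They pose the problem of sampling as infrequently as possible, and give two rules under which $V$ decreases. Their step sizes vanish, so they give up monotonicity once $V$ is below a threshold. Without that switch, their rules use exponentially many samples in $T$ (Remark 2). We determine how many samples monotonicity itself requires. To our knowledge, this question has not been studied.

*Statement of contributions:* Theorem 1 characterizes the nonincreasing step sequences compatible with monotone convergence. Theorem 2 determines the least number of updates on a long horizon. With $r_0$ the initial gradient norm and $\mathcal L(T)=\int_0^T|\nabla_{xx}f(x^\star,t)\,\ddot x^\star|^{1/2}dt$, the results are as follows.

| Dimension | Condition on the steps | Updates on $[0,T]$, for small $r_0$ and large $T$ |
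|---|---|---|
| $n=1$ | $\sum\tau_k^2<\infty$ | $\approx\mathcal L(T)^2/(2r_0)$ |
| $n=2$ | $\sum\tau_k^3<\infty$ | $\Theta(T^{3/2}r_0^{-1/2})$ |
| $n\ge3$ | $\sum\tau_k^4<\infty$ | $\approx\big(\mathcal L(T)^4/(36r_0^2)\big)^{1/3}$ |

Our strategy uses more smoothness than [1] assumes. Proposition 1 shows that this is unavoidable for any improvement on $T^2$.

Three ingredients are borrowed: higher derivatives for self-triggering [9], chattering between velocities to remain in a set [10], and Radau's quadrature rule.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $|a\wedge b|$ for the area spanned by $a$ and $b$. Subscripts $t$ and $g$ denote partial derivatives. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the constants in Assumptions 1 and 2.

## II. Preliminaries and Problem Statement

**Assumption 1.** The function $f$ is $C^\infty$, and $\nabla_{xx}f\succeq mI$ for some $m>0$. For every $R$, each partial derivative of $\nabla_xf$ is bounded on $\{(x,t):|\nabla_xf|\le R\}$.

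We use the gradient as a coordinate. Let $X(t,g)$ be the unique solution of $\nabla_xf(X,t)=g$, and let $H(t,g)$ be the Hessian there. Define
$$a=HX_{tt},\qquad b=\tfrac23HX_{ttt},\qquad B=2H_tH^{-1}.\tag{3}$$
By implicit differentiation, these are computable from the derivatives of $f$ of order at most four at the current point. A star denotes evaluation at $g=0$, so $a_\star=H_\star\ddot x^\star$ and $b_\star=\frac23H_\star\dddot x^\star$.

When $n=2$ and $a\neq0$, let $e_1=a/|a|$, let $e_2$ be its rotation by $\pi/2$, and put
$$\kappa=3\,e_2\cdot Be_2-e_1\cdot(a_t+Ba)/|a|.$$

Some nondegeneracy is needed, since a minimizer in uniform motion can be followed without updates.

**Assumption 2.** There are $c_0,P>0$ such that the following holds.

- If $n=1$, every interval of length $P$ contains a time at which $|a_\star|\ge c_0$.
- If $n=2$, then $|a_\star|\ge c_0$ always, and every interval of length $P$ contains a time at which both $|a_\star\wedge b_\star|\ge c_0$ and $|\kappa_\star|\ge c_0$.
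- If $n\ge3$, then $|a_\star\wedge b_\star|\ge c_0$ always.

**Remark 1 (Genericity).** Let $f$ be periodic in $t$ and satisfy Assumption 1. Then $f(x-y(t),t)$ satisfies Assumption 2 for an open dense set of smooth $y$ with the same period. Indeed, the shift adds $y$ to $X$ and preserves $H$. The condition $\ddot x^\star=0$ has codimension two when $n=2$, and $\ddot x^\star\wedge\dddot x^\star=0$ has codimension $n-1\geq2$ when $n\ge3$. By jet transversality, a generic closed curve avoids them. The remaining conditions need to hold only once per period.

A *path* is a continuous piecewise-affine function $x(t)$ with locally finitely many updates, starting from a given $x_0\ne x^\star(0)$. A *piece* is a compact interval on which it is affine. The path is *monotone* if $V$ is nonincreasing.

A schedule $0=t_0<t_1<\cdots$ with $t_k\to\infty$ has steps $\tau_k=t_{k+1}-t_k$. It is *admissible* if some monotone path with $V\to0$ is affine on $[t_k,t_{k+1}]$ for all large $k$.

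**Problem 1.** Determine

1. which schedules are admissible, and
2. the least number $N(T)$ of pieces in a monotone path on $[0,T]$.

Along a path we write
$$g=\nabla_xf(x(t),t),\quad r=|g|,\quad u=g/r,\quad p=\dot g,\quad Z=g\cdot a(t,g).$$
Choosing the velocity at a sampling time is equivalent to choosing $p$, through
$$\dot x=H^{-1}(p-\nabla_{xt}f).\tag{4}$$
The update of [1] is $p=-\alpha g$, with a gain $\alpha>0$.

## III. Self-Triggered Strategy

The total decrease available to $V$ is $V(0)$. We first bound from below the decrease that a monotone piece must consume, and then select velocities that match the bound. Throughout, $\bar r\in(0,1)$ is a sufficiently small constant.

### A. Cost of Holding the Velocity

**Lemma 1.** On a piece with $r\le1$,
$$\dot V=g\cdot p,\qquad \ddot V=|p|^2-Z+O(r|p|+r|p|^2).\tag{5}$$
If also $|p|\le1$, then
$$V^{(3)}=-3p\cdot a+3p\cdot Bp-g\cdot(a_t+Ba)+O(|p|^3+r|p|),\tag{6}$$
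$$V^{(4)}=3|a|^2+O(r+|p|),\tag{7}$$
$$\dot Z=g\cdot b-\tfrac13V^{(3)}+O(|p|^2+r|p|).\tag{8}$$

*Proof.* See Appendix A.

The $n$ components of $p$ can be used to cancel $n$ derivatives of $V$. By (7), no small $p$ cancels the fourth. This suggests the exponent
$$q=\min\{n+1,4\}.$$
We write $\Delta V$ and $\Delta r$ for the decreases of $V$ and $r$ over an interval.

**Lemma 2 (One piece).** There is $\bar\tau>0$ with the following property. Consider a piece of length $\tau$ of a monotone path, on which $r\le\rho$, where $0<\rho\le\bar r$. Let $s$ be any time in the piece.

(i) If $n=1$ and $\tau\le\bar\tau$, then
$$\Delta r\ge\tfrac12\big(|a_\star(s)|-C(\sqrt\rho+\tau)\big)\tau^2.$$

(ii) If $n\ge2$, then $\tau\le C\sqrt\rho$ and
$$\Delta V\ge(1-C\sqrt\rho)\,|a_\star(s)|^2\tau^4/72\ge c\tau^4.$$

(iii) If $n\ge2$, then $|p|^2\le C(\rho+\Delta V/\tau^2)$ and $|\ddot V|\le C\Delta V/\tau^2$ throughout the piece. If moreover $\Delta V\le\rho\tau^2$, then $|V^{(i)}|\le C\Delta V/\tau^i$ for $i=1,2,3$.

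*Proof.* See Appendix B.

Counting parameters does not settle the planar case, because there are special positions at which a single velocity cancels three derivatives. The proof of the next lemma shows that a path cannot keep exploiting them.

**Lemma 3 (One window).** Let $n\le2$. Every interval of length $P+1$ contains an interval $I$ of length at most one, depending only on $f$, with the following property. If a monotone path has $r\le\bar r$ on $I$ and consists of $M$ pieces there, then $\Delta r\ge c/M^n$ over $I$.

*Proof.* See Appendix C.

### B. Velocity Selection

We keep $(t,g)$ in a set $\Omega\subset\{0<r\le\bar r\}$. Put $z=u\cdot a$.

- For $n=1$, there is no further constraint.
- For $n=2$, let $W=u\cdot e_2/\sqrt r$ and require $u\cdot e_1>0$ and $|W|\le1$. Let $\xi$ be the rotation of $u$ by $\pi/2$.
- For $n\ge3$, let $W=\big(u\cdot b+K(z-2\sigma)\big)/\sigma$ and require $|z-2\sigma|\le\sigma$ and $|W|\le1$. Let $\xi$ be the unit vector along the component of $b$ orthogonal to $u$ and $a$.

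The constants $K,\sigma$, and $\Gamma$ below, are fixed in Appendix D. Given a step $\tau$, define a profile $\pi\le0$ on $[0,\tau]$ and a margin $E$ from the values at the sampling time:

| Dimension | $\pi(s)$ | $E$ |
|---|---|---|
| $n=1$ | $-Zs-\max\{-Z,0\}\tau$ | $\Gamma r^2\tau$ |
| $n=2$ | $0$ | $\Gamma r\tau^2$ |
| $n\ge3$ | $\frac12\lvert a\rvert^2(s-\tau)(s-\tau/3)^2$ | $\Gamma\sqrt r\,\tau^3$ |

Let $L_i(p)$ be the initial value of $V^{(i)}$ on the piece launched by (4). It is a polynomial in $p$. Given an additional decay rate $\mu\ge0$, we solve
$$L_1(p)=\pi(0)-\mu-E,\qquad L_i(p)=\pi^{(i-1)}(0)\quad(2\le i<q).\tag{9}$$
For $n=1$, the solution is unique. For $n\ge2$, Appendix D constructs two solutions $p_\pm$ close to $\pm\sqrt Z\,\xi$. We take $p_-$ if $W\ge0$, and $p_+$ otherwise. The resulting correction has size of order $\sqrt r$ and is almost orthogonal to the gradient.

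**Lemma 4 (One step).** For each $\delta\in(0,\bar r)$ there is $\theta(\delta)>0$ with the following property. Suppose that $(t,g)\in\Omega$, $r\ge\delta$, $0<\tau\le\theta$ and $0\le\mu\le\theta$. Then the rule above is well defined, the step ends in $\Omega$, and $\dot V<-\mu$ throughout it. Moreover,
$$\Delta V\le\mu\tau+\begin{cases}r\,(|a|/2+2\Gamma r)\,\tau^2,&n=1,\\2\Gamma r\,\tau^3,&n=2,\\(|a|^2/72+2\Gamma\sqrt r)\,\tau^4,&n\ge3.\end{cases}\tag{10}$$

*Proof.* See Appendix D.

**Lemma 5 (Initialization).** Let $0<r_1<\min\{r_0,\bar r\}$. The state can be brought to a point of $\Omega$ with $r>r_1$ by finitely many pieces, chosen from current and past samples, along which $V$ strictly decreases.

*Proof.* See Appendix E.

### C. Asymptotic Convergence

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $x_0\neq x^\star(0)$ be arbitrary. A schedule with nonincreasing steps is admissible if and only if
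$$\sum_k\tau_k^{\min\{n+1,\,4\}}<\infty.$$
Sufficiency holds for arbitrary schedules, with $V$ strictly decreasing and no use of future values of $f$. For $n\ge3$, necessity also holds for arbitrary schedules.

*Proof.* See Appendix F.

Thus $\tau_k=(k+1)^{-\gamma}$, with $0\le\gamma\le1$, is admissible exactly when $\gamma>1/2$, $\gamma>1/3$ or $\gamma>1/4$, according as $n=1$, $n=2$ or $n\ge3$. Periodic sampling is never admissible.

**Remark 2 (The rules of [1]).** Let $C_{xtt}$ be the bound on $|\nabla_{xtt}f|$ used in [1]. Both triggering polynomials there are at least $C_{xtt}r(t_k)(t-t_k)-\alpha r(t_k)^2$, so $\tau_k\le\alpha r(t_k)/C_{xtt}$. The inequality $V(t_{k+1})\le(1-\alpha\tau_k)V(t_k)$ of [1, Remark 2] gives $r(t_k)\le r_0e^{-\alpha t_k/2}$. Running either rule until time $T$ therefore takes at least a constant multiple of $e^{\alpha T/2}$ samples.

The class in [1] consists of the $m$-strongly convex $C^3$ objectives whose gradient has first and second derivatives bounded by given positive constants $C_{xx},C_{xt},C_{xxx},C_{xxt},C_{xtt}$. For that class, square-summability is necessary in every dimension.

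**Proposition 1.** Let $m\le1\le C_{xx}$. Suppose a deterministic strategy selects $\tau_k$ and the velocity from $f|_{t\le t_k}$, and is monotone on the whole class above. Then, on $f=\frac12|x|^2$,
$$\sum_k\tau_k\min\{\tau_k,1\}\le \frac{8r_0}{\min\{C_{xt},C_{xtt}\}}.$$

*Proof.* See Appendix G.

### D. Implementation

On a finite horizon, we choose the steps so that their costs are approximately equal.

> **Algorithm 1: Monotone self-triggered optimizer**
>
> **Given:** $x_0$, $T$, a tolerance $\varepsilon\in(0,1/4)$, and a scale $h>0$.
>
> 1. Enter $\Omega$ by Lemma 5, with $r_1=(1-\varepsilon)r_0$.
> 2. Sample the derivatives of $f$ of order at most four at the current point $(x,t)$.
> 3. Set $\tau=h(|a|+\varepsilon)^{-1/2}$.
> 4. Solve (9) with $\mu=0$. For $n\ge2$, select the branch by the sign of $W$.
> 5. Hold the velocity (4) for time $\tau$. Return to line 2 unless $T$ has been reached.

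**Theorem 2.** Let Assumptions 1 and 2 hold. For each $\epsilon>0$ there is $r_\epsilon>0$ such that, if $0<r_0\le r_\epsilon$, then for all sufficiently large $T$:

(i) if $n=1$,
$$1-\epsilon\le\frac{N(T)}{\mathcal L(T)^2/(2r_0)}\le1+\epsilon;$$

(ii) if $n=2$,
$$c\,T^{3/2}r_0^{-1/2}\le N(T)\le C\,T^{3/2}r_0^{-1/2};$$

(iii) if $n\ge3$,
$$1-\epsilon\le\frac{N(T)}{\big(\mathcal L(T)^4/(36r_0^2)\big)^{1/3}}\le1+\epsilon.$$

Here $cT\le\mathcal L(T)\le CT$. Algorithm 1 attains the upper bounds for suitable values of the two scalars $\varepsilon$ and $h$.

*Proof.* See Appendix H.

## IV. Examples

Let $f=\frac12|x-y(t)|^2$, so that monotonicity means that the distance to $y(t)$ never increases. Then $a=\ddot y$, $b=\frac23\dddot y$, $B=0$ and $\kappa=-\frac{d}{dt}\log|\ddot y|$. Fix a small $r_0$. Constants in this section may depend on it.

*Effect of the dimension:* The target $y=\cos t$ in $\mathbb R$ requires $\Theta(T^2)$ updates. The ellipse $y=(2\cos t,\sin t)$ has $|\ddot y\wedge\dddot y|=2$ and nonconstant $|\ddot y|$, so it requires $\Theta(T^{3/2})$. The same ellipse in $\mathbb R^3$ requires only $\Theta(T^{4/3})$. Adding a variable whose optimal value is always zero therefore saves a polynomial factor.

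*Effect of $\kappa$:* The condition on $\kappa$ cannot be dropped. The planar circle $y=(\cos t,\sin t)$ satisfies the rest of Assumption 2, but has $\kappa=0$ and $N(T)=\Theta(T^{4/3})$.

To prove this, note that for $n=2$, Lemmas 2, 4 and 5 use only $|a_\star|\ge c_0$ from Assumption 2. Lemma 2(ii) and Hölder's inequality give the lower bound.

For the upper bound, enter $\Omega$ with $r>r_0/2$, and use Lemma 4 with $\delta=r_0/4$, $\mu=0$ and a constant step $\tau$. By Appendix D, each step moves $W$ in the direction of zero at a speed between $1$ and $C$. After $O(1/\tau)$ steps we have $|W|\le C\tau$, and this persists.

From then on, replace $E$ by $\Gamma'\tau^3$. Since $g\cdot e_2=O(\tau)$, the first equation in (9) gives $p\cdot e_1=O(\tau)$, uniformly for $\Gamma'\tau^2\le1$. Hence $V^{(3)}=-3p\cdot e_1-g\cdot e_2$ is $O(\tau)$ initially, and throughout the step by (7). The smaller margin therefore suffices for a large constant $\Gamma'$. The total decrease after initialization is $O(\tau^2+T\tau^3)$, so $\tau=cT^{-1/3}$ keeps $r\ge\delta$.

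## V. Conclusion

Monotone tracking by piecewise-affine paths has a polynomial sampling cost, with exponent $2$, $3/2$ or $4/3$ according to the dimension. Advance knowledge of the objective does not improve these exponents. The economy comes from letting $V$ decrease slowly, and the counts are asymptotic in the horizon. We have not determined the leading constant in the plane, or the cost for general objectives that violate Assumption 2.

## Appendix

### A. Proof of Lemma 1

Differentiate $x=X(t,g)$ twice, and use $\ddot x=0$ and $X_g=H^{-1}$. This gives
$$\ddot g=-a+Bp+Q[p,p],\qquad Q=-HX_{gg}.\tag{11}$$
The coefficients and their derivatives are bounded for $r\le1$. For $|p|\le1$, further differentiation gives $g^{(3)}=-a_t-Ba+O(|p|)$ and $g^{(4)}=O(1)$. Substituting into
$$\ddot V=|p|^2+g\cdot\ddot g,\qquad V^{(3)}=3p\cdot\ddot g+g\cdot g^{(3)},$$
$$V^{(4)}=3|\ddot g|^2+4p\cdot g^{(3)}+g\cdot g^{(4)}$$
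proves (5)–(7).

Next, $\dot Z=p\cdot a+g\cdot a_t+O(r|p|)$. Eliminate $p\cdot a$ using (6), and apply the identity $2a_t-Ba=3b$, which follows from (3). This proves (8). ∎

### B. Proof of Lemma 2

We first bound the speed. On the piece, $p=H(\dot x-X_t)$ with $\dot x$ constant, and $X_t$ varies by $O(\rho+\tau)$. Writing $\bar p=\max|p|$, we obtain
$$\min|p|\ge c\bar p-C(\rho+\tau).$$
By (5), $\ddot V\ge|p|^2/2-C\rho$. So either $\bar p^2\le C(\rho+\tau^2)$, or $\ddot V\ge c\bar p^2$ throughout the piece. In the second case, $\dot V\le0$ at the right endpoint gives $\Delta V\ge c\bar p^2\tau^2/2$. In both cases,
$$\bar p^2\le C(\rho+\tau^2+\Delta V/\tau^2).\tag{12}$$

(i) If $\Delta V\ge\rho\tau^2\sup|a_\star|$, the claim follows from $\Delta r\ge\Delta V/\rho$. Otherwise, (11) and (12) give $\ddot g=-a_\star(s)+O(\sqrt\rho+\tau)$.

Since $|g|$ is nonincreasing, $g$ does not change sign. If $\lambda=|a_\star(s)|-C(\sqrt\rho+\tau)$ is positive, then $\ddot r$ has constant sign and $|\ddot r|\ge\lambda$. As $\dot r\le0$, the function $-\dot r$ is at least $\lambda$ times the distance to one of the two endpoints. Integration proves the claim.

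(ii) Place the origin of time at the left endpoint, and suppose first that $\tau\le\bar\tau$. For $\varphi\in C^3[0,\tau]$, Radau's formula states that, for some $\zeta\in[0,\tau]$,
$$\int_0^\tau\varphi=\tfrac{3\tau}4\varphi(\tau/3)+\tfrac\tau4\varphi(\tau)-\tfrac{\tau^4}{216}\varphi'''(\zeta).$$
It follows from quadratic Hermite interpolation at $\tau/3,\tau/3,\tau$, together with
$$\int_0^\tau(\tau-t)(t-\tau/3)^2dt=\tau^4/36.\tag{13}$$
Taking $\varphi=\dot V\le0$ gives $\Delta V\ge\tau^4\min V^{(4)}/216$.

If $\Delta V\le\tau^4\sup|a_\star|^2$, then (12) and (7) yield
$$\Delta V\ge\big(|a_\star(s)|^2-C(\sqrt\rho+\tau)\big)\tau^4/72.$$
In the opposite case this inequality is immediate. For small $\bar r$ and $\bar\tau$, it gives $c\tau^4\le\Delta V\le\rho^2/2$. Hence $\tau\le C\sqrt\rho$, which is less than $\bar\tau$ after decreasing $\bar r$. No piece has length $\bar\tau$, and so none is longer. This proves (ii).

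(iii) The bound on $p$ follows from (12) and (ii). If $\Delta V>\rho\tau^2$, then (5) gives $|\ddot V|\le C(|p|^2+\rho)\le C\Delta V/\tau^2$.

If $\Delta V\le\rho\tau^2$, then $|p|\le1$ and $V^{(4)}$ is bounded. On $[0,1]$, the function $t\mapsto V(\tau t)-V(0)$ is bounded by $\Delta V$. It differs from its cubic Taylor polynomial by $O(\tau^4)=O(\Delta V)$ in the $C^3$ norm. Equivalence of norms on cubics bounds its first three derivatives by $C\Delta V$. ∎

### C. Proof of Lemma 3

Let $I$ start at a time supplied by Assumption 2 and have a small fixed length $\ell$. For $n=1$, Lemma 2(i) gives $\Delta r\ge c\sum\tau_k^2\ge c\ell^2/M$, where the $\tau_k$ are the lengths of the pieces.

Let $n=2$. For small $\ell$ and $\bar r$, the quantities $|a|$, $|e_2\cdot b|$ and $|\kappa|$ are bounded below on $I\times\{r\le\bar r\}$, and $\kappa$ has constant sign there. Write $g_i=g\cdot e_i$ and $p_i=p\cdot e_i$. Let $\rho$ be the value of $r$ at the start of $I$. It is positive by Lemma 2(ii).

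We will fix a small $\gamma>0$ and then a much smaller $\eta>0$. Suppose, for a contradiction, that $\Delta r\le\eta/M^2$ over $I$.

*Step 1: Most of the time is spent on cheap pieces.* Let $D$ be the decrease of $V$ over $I$. Lemma 2(ii) and Hölder's inequality give
$$c/M^3\le D\le\eta\rho/M^2.$$
Thus $1/M\le C\eta\rho$. In particular, $r\ge\rho/2$ on $I$, and $\sqrt{MD}\le C\eta\rho$. By Lemma 2(iii) and Cauchy–Schwarz,
$$\int_I|\ddot V|^{1/2}\le C\eta\rho,\qquad\int_I|p|\le C\sqrt\rho.\tag{14}$$

Call a piece *cheap* if its decrease satisfies $\Delta V\le\gamma\rho\tau^3$. By Hölder's inequality, the other pieces have total length
$$\beta\le\big(M^2D/(\gamma\rho)\big)^{1/3}\le(\eta/\gamma)^{1/3}.\tag{15}$$
On a cheap piece, Lemma 2(ii) gives $\tau\le C\gamma\rho$. Lemma 2(iii) then gives
$$|p|^2\le C\rho,\qquad|\dot V|+|\ddot V|\le C\gamma\rho^2,\qquad|V^{(3)}|\le C\gamma\rho.$$
By (6) and (5), it follows that
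$$|p_1|\le C\rho,\qquad|g_2p_2|\le C\rho^2,\qquad Z=|p|^2+O(\rho^2+\rho|p|).\tag{16}$$

*Step 2: Cheap pieces drift across two thin sets.* Consider a time in a cheap piece.

Suppose that $|g_2|\ge r/2$. Then (16) gives $|p|\le C\rho$ and $|Z|\le C\rho^2$. Hence $g_1=Z/|a|=O(\rho^2)$, and so $|g\cdot b|\ge c\rho$. By (8), $\dot Z=g\cdot b+O(\gamma\rho+\rho^2)$. For small $\gamma$ and $\bar r$,
$$(g\cdot b)\dot Z\ge c\rho^2.\tag{17}$$

Suppose instead that $|g_2|<r/2$. Then $|Z|=|a||g_1|\ge c\rho$. By (16), $Z$ is positive and $p_2^2=Z+O(\rho^{3/2})\ge c\rho$. Consequently,
$$|g_2|\le C\rho^{3/2},\qquad g_1=r+O(\rho^2),\qquad p_2^2=r|a|+O(\rho^{3/2}).$$
Substitution into (6) gives
$$V^{(3)}=|a|(r\kappa-3p_1)+O(\rho^{3/2}),$$
so $p_1=r\kappa/3+O(\gamma\rho+\rho^{3/2})$. Since $\dot g_2=p_2+O(\rho)$ and $g_2p_2=\dot V-g_1p_1$,
$$g_2\dot g_2=-r^2\kappa/3+O(\gamma\rho^2+\rho^{5/2}).$$
For small $\gamma$ and $\bar r$, this implies
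$$-\operatorname{sgn}(\kappa)\,g_2\dot g_2\ge c\rho^2.\tag{18}$$

For a large constant $\Lambda$, the two cases therefore lie respectively in
$$\mathcal A=\{t\in I:|Z|<\Lambda\rho^2\},\qquad\mathcal B=\{t\in I:g_2^2<\Lambda\rho^3\}.$$
These sets are disjoint for small $\bar r$, because $r\ge\rho/2$. Thus (17) holds at all cheap times in $\mathcal A$, and (18) at all cheap times in $\mathcal B$.

*Step 3: The other pieces cannot undo the drift.* At all times, (5) implies
$$|p|\le C\big(|\ddot V|^{1/2}+|Z|^{1/2}+\rho\big).$$
Also, the derivatives of $Z$, $g_2$ and $g\cdot b$ are $O(|p|+\rho)$. It follows that
$$\frac{|(g\cdot b)\dot Z|}{\rho^2}\mathbf 1_{\mathcal A}+\frac{|g_2\dot g_2|}{\rho^2}\mathbf 1_{\mathcal B}\le C\Big(1+\frac{|\ddot V|^{1/2}}\rho\Big).$$
By (14), the integral of the left side over the pieces that are not cheap is at most $C(\beta+\eta)$.

Let $\psi$ be the projection of $\mathbb R$ onto $[-\Lambda,\Lambda]$. Since the path is continuous, the functions
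$$\Phi_1=(g\cdot b)\,\psi(Z/\rho^2),\qquad\Phi_2=\min\{g_2^2/\rho^2,\Lambda\rho\}$$
are absolutely continuous on $I$. Both are $O(\rho)$. Integrate their derivatives, and use (14) for the term in which $g\cdot b$ is differentiated. This gives
$$\Big|\int_{\mathcal A}\frac{(g\cdot b)\dot Z}{\rho^2}\Big|+\Big|\int_{\mathcal B}\frac{g_2\dot g_2}{\rho^2}\Big|\le C\sqrt\rho.$$
By (17) and (18), the cheap pieces therefore have total length at most $C(\sqrt\rho+\beta+\eta)$. With (15),
$$\ell\le C\big(\sqrt{\bar r}+(\eta/\gamma)^{1/3}+\eta\big).$$
This fails for sufficiently small $\eta$ and $\bar r$, chosen independently of $M$ and the path. ∎

### D. Proof of Lemma 4

*Step 1: Solving (9).* For $n=1$, we have $L_1=gp$, and the solution satisfies $|p|\le r$ when $\theta$ is small.

Let $n\ge2$. On $\Omega$, $z$ is bounded below by a positive constant. For $n\ge3$, we also have $|u\cdot a|\le3\sigma$ and $|u\cdot b|\le(K+1)\sigma$. Given $K$, choose $\sigma$ so small that the Gram determinant of $u,a,b$ is bounded below. Then $\xi$ is well defined and $\xi\cdot b\ge c$.

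Write $p=\sqrt r\,\omega$, with $\omega\in\mathbb R^2$ if $n=2$ and $\omega\in\operatorname{span}\{u,a,b\}$ otherwise. By Appendix A,
$$\big(r^{-3/2}L_1,\ r^{-1}L_2,\ r^{-1/2}L_3\big)=\big(u\cdot\omega,\ |\omega|^2-z,\ -3a\cdot\omega\big)+O(\sqrt r),$$
coefficientwise as polynomials in $\omega$. For $n=2$, omit the third component.

The leading map vanishes at $\omega=\pm\sqrt z\,\xi$. Its Jacobian there has rows $u$, $\pm2\sqrt z\,\xi$ and, for $n\ge3$, $-3a$. It therefore has a uniformly bounded inverse on the chosen space.

For small $\bar r$, the inverse function theorem gives solutions
$$p_\pm^0=\pm\sqrt{rz}\,\xi+O(r)$$
of $L_1=\dots=L_{q-1}=0$. The right sides of (9) are $O(\theta)$, and $r\ge\delta$. The same theorem gives solutions $p_\pm$ of (9) that tend to $p_\pm^0$ uniformly as $\theta\to0$.

*Step 2: Invariance.* We first compute derivatives with $p=p_\pm^0$, for which $\dot r=0$. For $n=2$,
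$$\sqrt r\,\dot W=\pm\sqrt{z/r}\;u\cdot e_1+O(1).$$

For $n\ge3$, take $\bar r$ small enough that $|p|^2\le4\sigma r$ and $|p|\le\sigma$. Then (8) gives $|\dot z-u\cdot b|\le C_0\sigma$, where $C_0$ does not depend on $K$ or $\sigma$. Since $|W|\le1$,
$$|\dot z+K(z-2\sigma)|\le(C_0+1)\sigma.$$
Fix $K=4(C_0+1)$, then $\sigma$ as in Step 1, and then $\bar r$. Whenever $|z-2\sigma|\ge\sigma/2$, the variable $z$ moves toward $2\sigma$ at speed at least $\sigma$. Furthermore,
$$\sigma\dot W=\pm\sqrt{z/r}\;\xi\cdot b+O(1).$$
For every $n\ge2$, we thus have $\pm\dot W\ge2$ if $\bar r$ is small.

The functions $z$ and $W$ have bounded derivatives on $\delta/2\le r\le2\bar r$, with bounds depending on $\delta$. For small $\theta(\delta)$, the speed bounds therefore persist throughout the actual step, with $\sigma/2$ and $1$ in place of $\sigma$ and $2$. Decrease $\theta$ so that one step changes $z$ by at most $\sigma/2$ and $W$ by at most $1$.

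The branch rule sends $W$ in the direction of zero, so $|W|\le1$ is preserved. For $n\ge3$, the variable $z$ either starts within $\sigma/2$ of $2\sigma$ or moves toward it, so $|z-2\sigma|\le\sigma$ is preserved. For $n=2$, the sign of $u\cdot e_1$ is preserved by continuity. The remaining constraint, $r\le\bar r$, follows from Step 3.

*Step 3: Decrease.* Here $r,a,Z$ denote initial values. For small $\theta(\delta)$, the following estimates hold throughout the step, with constants independent of $\Gamma$ and $\delta$.

- For $n=1$, we have $|p|\le2r$, and (5) gives $\ddot V=-Z+O(r^2)$.
- For $n=2$, initially $|L_1|\le r^2$, $|g\cdot e_2|\le r^{3/2}$ and $|p|=O(\sqrt r)$. Hence $p\cdot e_1=O(r)$ initially, and (6) and (7) give $V^{(3)}=O(r)$.
- For $n\ge3$, we have $|p|=O(\sqrt r)$, and (7) gives $V^{(4)}=3|a|^2+O(\sqrt r)$.

By (9) and Taylor's theorem, a sufficiently large constant $\Gamma$ ensures
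$$|\dot V(t+s)-(\pi(s)-\mu-E)|\le E/2,\qquad0\le s\le\tau.$$
Since $\pi\le0$, we obtain $\dot V<-\mu$ and
$$\Delta V\le\mu\tau+2E\tau-\int_0^\tau\pi.$$
The quantity $-\int_0^\tau\pi$ equals $|Z|\tau^2/2$, $0$ and $|a|^2\tau^4/72$ in the three cases, the last by (13). This proves (10). ∎

### E. Proof of Lemma 5

Let $\hat g(t)$ be a smooth curve on a compact interval, starting at the current gradient, with $\hat g\cdot\dot{\hat g}<0$. On a mesh of size $h$, choose $p=\dot{\hat g}(t_k)$ at each update. By (11), $p-\dot{\hat g}$ and $g-\hat g$ are uniformly $O(h)$, with constants depending on the curve. So, for small $h$, the path follows the curve as closely as desired with $\dot V<0$.

If $r_0>\bar r$, first follow a radial curve until $r_1<r\le\bar r$. This finishes the proof for $n=1$.

For $n\ge2$, denote the current state by $(t',g')$ and put $r'=|g'|$. Using the values at this state, let $u^\circ=e_1$ if $n=2$. If $n\ge3$, let $u^\circ$ be a unit vector with $u^\circ\cdot a=2\sigma$ and $u^\circ\cdot b=0$. It exists for small $\sigma$.

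Choose $r''$ with $\max\{r_1,r'/2\}<r''<r'$. On $[t',t'+r']$, follow a curve whose norm decreases linearly to $r''$ and whose direction moves along a great circle to $u^\circ$. During this time, $a$ and $b$ change by $O(r')$.

For a fine mesh, the endpoint has $u=e_1+O(r')$ if $n=2$. If $n\ge3$, it has $z-2\sigma=O(r')$ and $W=O(r')$. In either case it lies in $\Omega$ for small $\bar r$. ∎

### F. Proof of Theorem 1

*Necessity.* Since $V\to0$, eventually $r\le\bar r$. For $n\ge3$, summing Lemma 2(ii) gives $\sum\tau_k^4<\infty$.

For $n\le2$, put $\tau(t)=\tau_k$ on $[t_k,t_{k+1})$, and let $P'=P+1$. Let $I_j\subset[(j-1)P',jP']$ be the window of Lemma 3. Since $\tau(\cdot)$ is nonincreasing, for large $j$ the number of pieces on $I_j$ is at most
$$2+1/\tau(jP')\le(1+2\tau_0)/\tau(jP').$$
Summing Lemma 3 gives $\sum_j\tau(jP')^n<\infty$. Hence
$$\sum_k\tau_k^{n+1}=\int_0^\infty\tau(t)^n\,dt<\infty.$$

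*Sufficiency.* Enter $\Omega$ by Lemma 5. Let $v_0>0$ be the resulting value of $V$, and put $v_j=2^{-j}v_0$. By (10), a step of Lemma 4 decreases $V$ by at most $\mu\tau+C_1\tau^q$, where $C_1$ is independent of $\delta$.

For $j\ge1$, choose $0<\theta_j\le\theta(\sqrt{2v_j})$ with $\theta_j^2\le v_j/2$. Choose indices $k_1<k_2<\cdots$ such that
$$\sup_{k\ge k_j}\tau_k\le\theta_j,\qquad C_1\sum_{k\ge k_j}\tau_k^q\le v_j/2,\qquad\theta_j(t_{k_{j+1}}-t_{k_j})\ge v_0.$$
We may arrange that $t_{k_1}$ is the entry time. To do so, retain a sufficiently late tail of the schedule and subdivide the preceding interval finely. This changes only finitely many update times.

For $k_j\le k<k_{j+1}$, apply Lemma 4 with $\mu=\theta_j$ if $V(t_k)>2v_j$, and with $\mu=0$ otherwise.

Inductively, this stage begins with $V\ge v_{j-1}=2v_j$. From the most recent sample of the stage at which $V\ge2v_j$, the decrease is at most $\theta_j^2+v_j/2\le v_j$. Thus $V\ge v_j$ throughout the stage, and every use of Lemma 4 is justified.

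The stage ends with $V\le2v_j$, since otherwise $\dot V<-\theta_j$ throughout it and the decrease would exceed $v_0$. Hence $V$ decreases strictly to zero. ∎

### G. Proof of Proposition 1

Put $\nu=\frac12\min\{C_{xt},C_{xtt}\}$. Run the strategy on $f=\frac12|x|^2$. At time $t_k$, write the state as $ru$ with $|u|=1$. Let $p$ and $\tau$ be the chosen velocity and step, and put $s=\min\{\tau,1\}$.

Choose a smooth $\chi$ that vanishes on $(-\infty,0]$, has $\chi''$ supported in $(0,s)$ with $0\le\chi''\le2$, and satisfies $\chi(s)\ge s^2/2$. The objective
$$\tfrac12|x+\nu\chi(t-t_k)u|^2$$
belongs to the class and agrees with $f$ up to $t_k$. The strategy therefore makes the same choice for it. Monotonicity for this objective implies $r+s\,u\cdot p+\nu s^2/2\le r$, so $u\cdot p\le-\nu s/2$.

Monotonicity for $f$ at the end of the step gives $r\,u\cdot p+|p|^2\tau\le0$. In particular $r>0$, and
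$$r^2-|ru+\tau p|^2\ge-r\tau\,u\cdot p\ge r\nu s\tau/2.$$
Thus $\Delta r\ge\nu s\tau/4$. Summing over $k$ proves the claim. ∎

### H. Proof of Theorem 2

The function $a_\star$ is bounded and Lipschitz, so Assumption 2 gives $cT\le\mathcal L(T)\le CT$ for large $T$.

*Lower bounds.* Consider a monotone path with $N$ pieces.

For $n=1$, subdivide it into pieces of length at most $\sqrt{r_0}$. This adds at most $T/\sqrt{r_0}$ pieces. On each of them, Lemma 2(i) gives
$$\sqrt{2\Delta r}\ge\int\big(|a_\star|^{1/2}-Cr_0^{1/4}\big)\,dt.$$
For small $r_0$, Cauchy–Schwarz yields
$$2r_0\big(N+T/\sqrt{r_0}\big)\ge\big(\mathcal L(T)-Cr_0^{1/4}T\big)^2.$$
This proves the lower bound in (i).

For $n=2$, take $J=\lfloor T/(P+1)\rfloor$ windows from Lemma 3, with disjoint interiors. Their piece counts satisfy $\sum M_j\le N+J$ and $c\sum M_j^{-2}\le r_0$. Convexity gives $N+J\ge cJ^{3/2}r_0^{-1/2}$, as required.

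For $n\ge3$, Lemma 2(ii) gives
$$(72\Delta V)^{1/4}\ge(1-C\sqrt{r_0})\int|a_\star|^{1/2}dt$$
on each piece. By Hölder's inequality,
$$(1-C\sqrt{r_0})^4\mathcal L(T)^4\le72V(0)N^3=36r_0^2N^3.$$

*Upper bounds.* Fix $\varepsilon$, and take $r_0$ small in terms of it. The initialization in Algorithm 1 uses a number of pieces independent of $T$. Set $\delta=\varepsilon r_0$ and
$$S=\int_0^T(|a_\star|+2\varepsilon)^{1/2}dt\le(1+C\sqrt\varepsilon)\mathcal L(T).$$
Take $h=S/J$, where the integer $J$ is chosen below.

For small $h$, the sampled value of $|a|$ is at most $|a_\star(t)|+\varepsilon$ throughout each step. The integral of $(|a_\star|+2\varepsilon)^{1/2}$ over the step is therefore at least $h$. Hence $J$ steps suffice to reach $T$.

While $r\ge\delta$ and $h$ is small, (10) bounds the decrease in each step by
$$\Delta r\le(1+\varepsilon)h^2/2,\qquad\Delta r\le Ch^3,\qquad\Delta V\le h^4/72$$
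for $n=1$, $n=2$ and $n\ge3$, respectively. Let $J$ be the least integer satisfying the corresponding inequality
$$\frac{(1+\varepsilon)S^2}{2J}\le(1-2\varepsilon)r_0,\qquad\frac{CS^3}{J^2}\le(1-2\varepsilon)r_0,\qquad\frac{S^4}{72J^3}\le(1-2\varepsilon)\frac{r_0^2}2.$$
The initialization leaves $r>(1-\varepsilon)r_0$, so induction gives $r\ge\delta$ during all $J$ steps. Also $h\to0$ as $T\to\infty$, so Lemma 4 applies for large $T$.

The total number of pieces is at most $J$ plus a constant independent of $T$. Choosing $\varepsilon$ small in terms of $\epsilon$ proves all three upper bounds. ∎
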